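\documentclass{article}
\usepackage[textheight=8.9in,textwidth=5.5in,top=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of Global Convergence for Second-order Dynamics in Two-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krichene, Caluya and Halder showed that the noisy heavy ball method, applied to an infinitely wide two-layer network, converges in $L^1$ to a unique stationary distribution, which is nearly optimal when the noise is small. Their proof rests on a dissipation identity and on regularity and compactness theory for a degenerate Fokker--Planck equation. We give a proof in which the density is never differentiated. Time reversal of an Ornstein--Uhlenbeck process shows that the interaction potential varies more and more slowly. A Doeblin argument shows that the solution therefore catches up with the Gibbs distribution of its current potential. Convexity of the risk then makes the trajectory Cauchy in $L^1$, which produces the stationary distribution and the convergence at the same time.
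\end{abstract}

\section{Introduction}
The training of a wide two-layer network can be described by an evolution equation for the distribution of its neurons. The risk is convex in that distribution, and this has led to global convergence guarantees for gradient descent~\cite{mei,chizatbach}. Krichene, Caluya and Halder~\cite{kch} obtained such a guarantee for a method with momentum. Their main theorem~\cite[Theorem 3]{kch} states that the mean field limit of the stochastic heavy ball method converges strongly in $L^1$ to its unique stationary solution.

The difficulty is that the noise acts on velocities only, so the dissipation of the free energy does not measure the distance to equilibrium. In~\cite{kch}, the dissipation is shown to vanish in the limit by Barbalat's lemma, which calls for estimates, only sketched there, on third derivatives of the density. The stationary solution comes from Schauder's theorem, and strong convergence from the compactness argument of~\cite{bcs}.

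Related results use other hypotheses. The closest is due to Kazeykina, Ren, Tan and Yang~\cite{krty}, who justify the dissipation identity and apply LaSalle's principle. They obtain convergence in the $W_1$ distance for smooth objectives with quadratic confinement. Chen, Lin, Ren and Wang~\cite{clrw} prove exponential convergence by hypocoercivity, assuming a Lipschitz force and a uniform log-Sobolev inequality; see also~\cite{fuwilson}. Monmarch\'e~\cite{monmarche} obtains accelerated rates for displacement convex energies, and Hua, Wang and Xie~\cite{hwx} treat singular coefficients under a smallness condition on the interaction. These results do not cover the setting of~\cite{kch}. There the force is bounded and need not be continuous, and its boundedness excludes both quadratic confinement and a log-Sobolev inequality.

In this paper we prove the theorem of~\cite{kch} without the dissipation identity, hypoelliptic regularity, compactness in $L^1$, an invariance principle or a fixed point theorem. The work is done by Girsanov's formula and the inequalities of Jensen and Pinsker.

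\subsection{Two-layer neural networks}
A neuron with parameter $\theta\in\Theta=\Rbb^d$ computes a function $\Psi(\theta)$ in a Hilbert space $\Fcal$. A network whose neurons have distribution $\eta$ computes $\ip{\Psi}{\eta}=\int\Psi\,\dd\eta$. For a risk $R:\Fcal\to\Rbb_+$ and a regularizer $g:\Theta\to\Rbb_+$, the objective is
\[
F(\eta):=F_0(\eta)+\ip{g}{\eta},\qquad F_0(\eta):=R(\ip{\Psi}{\eta}).
\]
Its differential, called the interaction potential, is $F'(\eta)=F_0'(\eta)+g$, where
\begin{equation}\label{eq:potential}
F_0'(\eta)(\theta)=\ip{h(\eta)}{\Psi(\theta)}_\Fcal,\qquad h(\eta):=R'(\ip{\Psi}{\eta}).
\end{equation}
In the heavy ball method each neuron also has a velocity $r\in\Rbb^d$. With damping $\gamma>0$ and inverse temperature $\beta>0$, the joint distribution $\mu_t$ of $(\theta,r)$ solves
\begin{equation}\label{eq:pde}
\partial_t\mu_t+r\cdot\nabla_\theta\mu_t
=\nabla_r\cdot\big[(\nabla F'(\eta_t)+\gamma r)\mu_t\big]+\gamma\beta^{-1}\Delta_r\mu_t,
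\end{equation}
where $\eta_t:=[\mu_t]^\theta$ is the $\theta$ marginal.

\subsection{Frozen dynamics and the Gibbs map}
If the potential were frozen at its value for a distribution $\rho$, the dynamics would be linear, with equilibrium
\begin{equation}\label{eq:gibbs}
G(\rho)(\theta,r)\propto\exp\Big(-\beta F'([\rho]^\theta)(\theta)-\frac\beta2|r|^2\Big),\qquad \int G(\rho)=1.
\end{equation}
This is the proximal Gibbs distribution of~\cite{nws,chizat,clrw}. We follow the defect
\[
\delta(\rho):=\|\rho-G(\rho)\|_1
\]
along the trajectory. First, the potential becomes nearly constant over time windows of unit length. Second, on each such window the dynamics nearly preserves $G(\mu_t)$ and brings distributions closer to each other, so that $\delta(\mu_t)\to0$. Third, convexity forces any two distributions with small defect to be close.

\subsection{Summary of contributions}
Section~\ref{sec:dynamics} gives the assumptions and two lemmas on linear dynamics. Section~\ref{sec:variation} carries out the first step above, and Section~\ref{sec:convergence} the other two. The main result is Theorem~\ref{thm:main}, which is Theorem~3 of~\cite{kch}. We also recover their description of the limit (Theorem~\ref{thm:stationary}) and their bound on its objective value (Theorem~\ref{thm:minimum}). No result of~\cite{kch} is used. Apart from that of Proposition~\ref{prop:energy}, the proofs are collected in the appendix.

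The contribution is the route, and the individual devices have known sources. Lemma~\ref{lem:reversal} is a form of the identities of Jarzynski and Crooks~\cite{jarzynski,crooks}. Time reversal also appears in~\cite{krty}, where it serves to justify the dissipation identity. The ideas of bounding currents by entropy production and of testing with a perturbed force come from stochastic thermodynamics~\cite{dechantsasa,dechant}. Lemma~\ref{lem:doeblin} combines Doeblin's argument (see~\cite{ccey} for its use in kinetic theory) with coupling by change of measure, as in~\cite{guillinwang}. Proposition~\ref{prop:tracking} follows the principle of diminishing adaptation for Markov chains~\cite{robertsrosenthal}. Lemma~\ref{lem:gibbs} is a quantitative version of the uniqueness computation in~\cite{kch}, and the smoothing used for Theorem~\ref{thm:minimum} is adapted from~\cite{mei,kch}.

\paragraph{Notation}
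We identify an absolutely continuous measure with its density, and write $\Pcal(\Theta)$ for the probability densities on $\Theta$. We set $\ip{f}{\nu}=\int f\,\dd\nu$. The norm $\|\cdot\|_1$ is the $L^1$ norm, or more generally the total variation norm, so that Pinsker's inequality reads $\|p-q\|_1^2\le2\KL(p|q)$. The image of a measure $\nu$ under a Markov kernel $K$ is $\nu K$.

\section{Mean field second-order dynamics}\label{sec:dynamics}

\subsection{Assumptions}
We use the following assumptions from~\cite{kch}.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The risk $R\ge0$ is convex and Fr\'echet differentiable.
\item\label{A2} The map $\Psi$ is Fr\'echet differentiable.
\item\label{A3} The gradient $\nabla F'(\eta)$ is bounded, for $\eta\in\Pcal(\Theta)$.
\item\label{A4} There is $M$ such that $|F_0'(\eta)|\le M$ for all $\eta$ in the unit ball of $L^1(\Theta)$. The regularizer $g\ge0$ is differentiable and tends to infinity at infinity, and $\int e^{-\alpha g}<\infty$ for every $\alpha>0$.
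\item\label{A5} The initial distribution has a density $\rho_0$, and $\ip{g+|r|^2/2+\log^+\rho_0}{\rho_0}<\infty$.
\end{enumerate}
Two further conditions of~\cite{kch}, equicontinuity in~\ref{A4} and $\nabla F_0'(\eta_0)\in L^2$ in~\ref{A5}, will not be needed. Assumptions \ref{A1}--\ref{A4} are in force throughout.

The wording of~\ref{A3} in~\cite{kch} does not say that the bound is independent of $\eta$. However, their application of Barbalat's lemma (Theorem~5 there) uses it as a bound uniform in time. We therefore read~\ref{A3} as a bound by a single constant $L$. Appendix~\ref{app:A3} shows that the two readings agree for the quadratic loss. It also shows that for any loss, a bound on finite time intervals suffices when $\Psi$ is $C^1$.

\begin{lemma}\label{lem:continuity}
The map $\Psi$ is bounded, and $h$ is continuous from the probability measures on $\Theta$, with the topology of weak convergence, to $(\Fcal,\|\cdot\|_\Fcal)$. The bounds $|F_0'(\eta)|\le M$ and $|\nabla F'(\eta)|\le L$ hold at every point, for every probability measure $\eta$.
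\end{lemma}

\subsection{Solutions and normalization}
A \emph{solution} of~\eqref{eq:pde} is a weakly continuous curve of probability measures that satisfies the equation in the sense of distributions. A density is a \emph{stationary solution} if the corresponding constant curve is a solution. In~\cite{kch}, well-posedness is taken from the literature. We do not revisit it, and our statements apply to every solution.

The change of variables $(t,\theta,r)\mapsto(\gamma t,\gamma\sqrt\beta\,\theta,\sqrt\beta\,r)$, with $R$ and $g$ multiplied by $\beta$, turns \eqref{eq:pde} and~\eqref{eq:gibbs} into the same formulas with $\beta=\gamma=1$. It preserves the assumptions and all $L^1$ distances. \emph{Except in Theorem~\ref{thm:minimum}, we take $\beta=\gamma=1$.} We write
\[
U_t:=F'(\eta_t),\qquad m(\theta,r):=(2\pi)^{-d/2}e^{-|r|^2/2}.
\]
Thus $m$ is the product of Lebesgue measure in $\theta$ and a standard Gaussian in $r$.

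\subsection{The linear case}\label{sec:linear}
A \emph{force} is a bounded Borel map $b:[0,T]\times\Theta\to\Rbb^d$. It drives a particle $X_t=(\theta_t,r_t)$ by
\begin{equation}\label{eq:sde}
\dd\theta_t=r_t\,\dd t,\qquad \dd r_t=(b_t(\theta_t)-r_t)\,\dd t+\sqrt2\,\dd W_t.
\end{equation}
Inside time integrals we abbreviate $b_t(\theta_t)$ to $b$ and $r_t$ to $r$. We use two standard facts.

\paragraph{Girsanov's theorem}
For a bounded progressively measurable process $a$, let
\begin{equation}\label{eq:girsanov}
Z(a):=\exp\Big(\frac1{\sqrt2}\int_0^Ta\cdot\dd W-\frac14\int_0^T|a|^2\dd t\Big),
\quad\text{so that}\quad \Ebb\log Z(a)=-\frac14\Ebb\int_0^T|a|^2\dd t.
\end{equation}
Then $\Ebb Z(a)=1$, and after reweighting by $Z(a)$ we have $\sqrt2\,\dd W=a\,\dd t+\sqrt2\,\dd\widetilde W$ for a Brownian motion $\widetilde W$~\cite[Section 3.5]{ks}. Existence and uniqueness in law for~\eqref{eq:sde} thus pass from the linear equation $b=0$ to every force. Let $\Pbb^b_x$ be the law of the path started at $x$, and let $\Pbb^b_\nu=\int\Pbb^b_x\,\nu(\dd x)$ for a $\sigma$-finite measure $\nu$. For any two forces, $\Pbb^c_\nu=Z(c-b)\,\Pbb^b_\nu$.

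\paragraph{The superposition principle}
Consider a linear Fokker--Planck equation on $[0,T]$ with a constant nonnegative diffusion matrix and a Borel drift of at most linear growth. Every weakly continuous probability solution is the family of time marginals of a weak solution of the associated SDE~\cite[Theorem 1.1]{brs}. We use this only to pass from~\eqref{eq:pde} to its particle description: a solution $\mu_t$ is the law of $X_t$ in~\eqref{eq:sde} with $b_t=-\nabla U_t$, started from any earlier time. The converse passage is It\^o's formula.

\medskip
The next two lemmas contain all that we need to know about~\eqref{eq:sde}.

\begin{lemma}\label{lem:reversal}
For every force $c$ and every Borel function $f\ge0$ on $\Rbb^{2d}$,
\begin{equation}\label{eq:reversal}
\Ebb^c_m\Big[f(X_T)\exp\Big(-\int_0^Tc\cdot r\,\dd t\Big)\Big]\le\ip{f}{m}.
\end{equation}
In particular, if $V:\Theta\to\Rbb$ is differentiable with bounded gradient and $\int e^{-V}<\infty$, then $e^{-V}m$ is invariant for the force $-\nabla V$.
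\end{lemma}

\begin{lemma}\label{lem:doeblin}
For each ball $B\subset\Rbb^{2d}$ there is $\kappa=\kappa(B,L)\in(0,1)$ with the following property. Let $K$ be the transition kernel of~\eqref{eq:sde} from time $0$ to time $1$, for a force bounded by $L$. If two probability measures $\nu,\tilde\nu$ each give mass at least $1-\epsilon$ to $B$, then
\[
\|\nu K-\tilde\nu K\|_1\le(1-\kappa)\|\nu-\tilde\nu\|_1+2\kappa\epsilon.
\]
\end{lemma}

\section{Variations of the interaction potential}\label{sec:variation}
In this section $\mu_t$ is a solution satisfying~\ref{A5}. The following estimate takes the place of the dissipation identity. It comes from one application of Jensen's inequality to~\eqref{eq:reversal}.

\begin{proposition}\label{prop:energy}
There is a constant $C$ such that, for all $T\ge0$ and all $\varphi\in C_c^\infty(\Theta)$ with $|\nabla\varphi|\le1$,
\[
\frac12\ip{g+\frac{|r|^2}2}{\mu_T}+\int_0^T\Big|\frac{\dd}{\dd t}\ip{\varphi}{\eta_t}\Big|^2\dd t\le C.
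\]
\end{proposition}

\begin{proof}
Let $b_t=-\nabla U_t$ and $\Ebb=\Ebb^b_{\rho_0}$. Since $b$ is bounded, $\Ebb\sup_{t\le T}|r_t|^2<\infty$. Since $g$ is within $M$ of the Lipschitz function $U_0$, also $\Ebb g(\theta_t)<\infty$. For a partition $(t_k)$ of $[0,T]$, convexity gives
\[
F(\eta_{t_k})-F(\eta_{t_{k-1}})\le\ip{U_{t_k}}{\eta_{t_k}-\eta_{t_{k-1}}}
=\Ebb\int_{t_{k-1}}^{t_k}\nabla U_{t_k}(\theta_t)\cdot r_t\,\dd t.
\]
By~\eqref{eq:potential} and Lemma~\ref{lem:continuity}, $t\mapsto\nabla U_t(\theta)$ is continuous for each $\theta$. Summing and refining the partition, we get by dominated convergence
\begin{equation}\label{eq:work}
-\Ebb\int_0^Tb\cdot r\,\dd t\ \ge\ F(\eta_T)-F(\eta_0)\ \ge\ \Ebb g(\theta_T)-F(\eta_0).
\end{equation}

The function $v_t:=\frac{\dd}{\dd t}\ip{\varphi}{\eta_t}=\Ebb[\nabla\varphi(\theta_t)\cdot r_t]$ is continuous. Set
\[
c_t:=b_t-2v_t\nabla\varphi,\qquad f:=e^{|r|^2/4-g/2},\qquad \ell:=\log^+(\rho_0/m).
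\]
Then $\ip{f}{m}<\infty$ by~\ref{A4}, and $\ip{\ell}{\rho_0}<\infty$ by~\ref{A5}. As $e^{-\ell}\rho_0\le m$, Lemma~\ref{lem:reversal} gives
\[
\Ebb\Big[Z(c-b)\,e^{-\ell(X_0)}f(X_T)\exp\Big(-\int_0^Tc\cdot r\,\dd t\Big)\Big]\le\ip{f}{m}.
\]
By Jensen's inequality and~\eqref{eq:girsanov},
\[
\Ebb\Big[\frac{|r_T|^2}4-\frac{g(\theta_T)}2\Big]+\int_0^T\Ebb\Big[-c\cdot r-\frac14|c-b|^2\Big]\dd t\le\log\ip{f}{m}+\ip{\ell}{\rho_0}.
\]
The integrand equals $-\Ebb[b\cdot r]+2v_t^2-v_t^2\,\Ebb|\nabla\varphi(\theta_t)|^2$, which is at least $-\Ebb[b\cdot r]+v_t^2$. Inserting~\eqref{eq:work} proves the claim, with $C=F(\eta_0)+\log\ip{f}{m}+\ip{\ell}{\rho_0}$.
\end{proof}

The first term keeps mass from escaping to infinity. The second says that the $\theta$ marginal slows down, and by continuity so does the potential.

\begin{proposition}\label{prop:slow}
The family $(\mu_t)_{t\ge0}$ is tight, and
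\[
\omega_t:=\sup_{0\le s\le1}\|h(\eta_{t+s})-h(\eta_t)\|_\Fcal\longrightarrow0\qquad\text{as }t\to\infty.
\]
\end{proposition}

\section{Stationary solutions and global convergence}\label{sec:convergence}
We begin with a static fact: approximate fixed points of $G$ are close to each other.

\begin{lemma}\label{lem:gibbs}
Let $\rho,\tilde\rho$ be probability measures on $\Rbb^{2d}$ with $\theta$ marginals $\eta,\tilde\eta$, and let $D=\delta(\rho)+\delta(\tilde\rho)$. Then
\begin{align}
\|G(\rho)-G(\tilde\rho)\|_1&\le\|h(\eta)-h(\tilde\eta)\|_\Fcal\,\sup_\theta\|\Psi(\theta)\|_\Fcal,\label{eq:lipschitz}\\
\|\rho-\tilde\rho\|_1&\le D+\sqrt{2MD}.\label{eq:stability}
\end{align}
\end{lemma}

Next, a solution whose potential slows down becomes an approximate fixed point.

\begin{proposition}\label{prop:tracking}
If a solution $(\mu_t)_{t\ge0}$ is tight and $\omega_t\to0$, then $\delta(\mu_t)\to0$.
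\end{proposition}

Applied to a constant trajectory, this identifies the stationary solutions.

\begin{theorem}\label{thm:stationary}
A density $\rho^\star$ is a stationary solution of~\eqref{eq:pde} if and only if $\rho^\star=G(\rho^\star)$. There is at most one such density.
\end{theorem}

Applied to a general trajectory and combined with~\eqref{eq:stability}, it shows that the trajectory is Cauchy. This gives the main theorem.

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A5}, and let $(\mu_t)_{t\ge0}$ be a solution of~\eqref{eq:pde}.
\begin{enumerate}[label=(\roman*)]
\item For every $t\ge0$, the measure $\mu_t$ has a density $\rho_t$.
\item Equation~\eqref{eq:pde} has exactly one stationary solution $\rho^\star$, and $\|\rho_t-\rho^\star\|_1\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

By the change of variables above, both theorems hold for all $\beta,\gamma>0$. In the original variables, the limit is nearly optimal for large $\beta$. The next statement is Theorem~4 of~\cite{kch}, with an explicit constant. Let $F_\lambda(\eta):=F_0(\eta)+\lambda\ip{g}{\eta}$.

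\begin{theorem}\label{thm:minimum}
For every $\beta\ge1$, the stationary solution satisfies
\[
F_{1-1/\beta}([\rho^\star]^\theta)\le\inf_{\eta\in\Pcal(\Theta)}F(\eta)+\frac{L\sqrt d+\log\int e^{-g}+d\log\beta}{\beta}.
\]
\end{theorem}

\section{Concluding remarks}
The proof treats the features of the problem one at a time. The gradient structure gives the work inequality~\eqref{eq:work} and the invariance of the frozen Gibbs distributions. The degeneracy of the noise is overcome by a cubic polynomial in the proof of Lemma~\ref{lem:doeblin}. Convexity selects the limit through~\eqref{eq:stability}.

Like~\cite{kch}, we obtain no rate of convergence. For rates under other hypotheses, see~\cite{clrw,fuwilson,monmarche}. The noise is essential to both lemmas of Section~\ref{sec:linear}, so the argument says nothing about the deterministic heavy ball method.

\appendix

\section{The linear dynamics}

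\subsection{Proof of Lemma~\ref{lem:reversal}}
\begin{proof}
Under $\Pbb^0_m$, the velocity is a stationary Ornstein--Uhlenbeck process. Given the velocity path, $\theta_0$ is distributed according to Lebesgue measure, and hence so is its translate $\theta_T$. The processes $(r_t)$ and $(-r_{T-t})$ have the same law, both being centered Gaussian with covariance $e^{-|t-s|}I$. Therefore $\Pbb^0_m$ is invariant under the reversal $(\theta_t,r_t)\mapsto(\theta_{T-t},-r_{T-t})$.

Under this measure $\sqrt2\,\dd W=\dd r+r\,\dd t$. Thus $Z(c)=Z_+(c)$ and $Z(c)\,e^{-\int c\cdot r\,\dd t}=Z_-(c)$, where
\[
Z_\pm(c):=\exp\Big(\frac12\int_0^Tc\cdot\dd r\pm\frac12\int_0^Tc\cdot r\,\dd t-\frac14\int_0^T|c|^2\dd t\Big).
\]
Suppose first that $c$ is smooth. Then $t\mapsto c_t(\theta_t)$ is $C^1$, so $\int c\cdot\dd r$ is a pathwise Stieltjes integral. Reversing the path and replacing $c$ by $\hat c_t:=c_{T-t}$ preserves the first and third integrals and changes the sign of the second. The left side of~\eqref{eq:reversal} is therefore
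\[
\Ebb^0_m\big[f(X_T)Z_-(c)\big]=\Ebb^0_m\big[f(\theta_0,-r_0)Z_+(\hat c)\big]=\Ebb^{\hat c}_m\big[f(\theta_0,-r_0)\big]=\ip{f}{m}.
\]

For general $c$, take uniformly bounded smooth $c^n$ that converge to $c$ almost everywhere. Under each $\Pbb^0_x$, the position $\theta_t$ has a Gaussian density for $t>0$. By dominated convergence and It\^o's isometry, $Z_-(c^n)\to Z_-(c)$ in $\Pbb^0_x$-probability. Fatou's lemma, applied under $\Pbb^0_x$ and then in $x$, gives~\eqref{eq:reversal}.

Finally, take $c=-\nabla V$ and $f=1_Ae^{-V}$ for a Borel set $A$. Since $-\int c\cdot r\,\dd t=V(\theta_T)-V(\theta_0)$, inequality~\eqref{eq:reversal} reads $\Pbb^c_\nu(X_T\in A)\le\nu(A)$ for $\nu=e^{-V}m$. The two sides are measures in $A$ with the same finite mass, so they are equal.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:doeblin}}
\begin{proof}
Let $b$ be the force, and let $X$ solve~\eqref{eq:sde} on $[0,1]$ with zero force and $X_0=0$. For $x\in B$, let $\zeta$ be the $\Rbb^d$-valued cubic polynomial with $(\zeta_0,\dot\zeta_0)=x$ and $(\zeta_1,\dot\zeta_1)=0$. Set
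\[
a^x_t:=b_t(\theta_t+\zeta_t)-\dot\zeta_t-\ddot\zeta_t,\qquad Z_x:=Z(a^x).
\]
After reweighting by $Z_x$, the process $X+(\zeta,\dot\zeta)$ solves~\eqref{eq:sde} with force $b$. It starts at $x$ and ends at $X_1$, so $K(x,\cdot)=\Ebb[Z_x1_{\{X_1\in\,\cdot\,\}}]$. We have $|a^x|\le A$ for a constant $A=A(B,L)>0$, hence $\Ebb|\log Z_x|\le A/\sqrt2+A^2/4$. By Jensen's inequality, for $x,y\in B$,
\begin{equation}\label{eq:overlap}
\Ebb\min(Z_x,Z_y)\ge\exp\big(-\Ebb|\log Z_x|-\Ebb|\log Z_y|\big)\ge e^{-\sqrt2A-A^2/2}=:\kappa.
\end{equation}
It follows that $\|K(x,\cdot)-K(y,\cdot)\|_1\le\Ebb|Z_x-Z_y|\le2(1-\kappa)$.

Let $N=\|\nu-\tilde\nu\|_1$. The positive and negative parts of $\nu-\tilde\nu$ each have mass $N/2$, of which at most $\epsilon$ lies outside $B$. So they dominate measures $\sigma_+$ and $\sigma_-$, respectively, carried by $B$ and of equal mass $q=(N/2-\epsilon)^+$. Averaging the last bound gives $\|(\sigma_+-\sigma_-)K\|_1\le2q(1-\kappa)$. The remainder $\nu-\tilde\nu-(\sigma_+-\sigma_-)$ has norm $N-2q$, which $K$ does not increase. Hence $\|\nu K-\tilde\nu K\|_1\le N-2\kappa q\le(1-\kappa)N+2\kappa\epsilon$.
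\end{proof}

\section{Continuity and slow variation of the potential}

\subsection{Proof of Lemma~\ref{lem:continuity}}
\begin{proof}
Assumption~\ref{A4} presupposes that $\ip{\Psi}{\eta}$ exists for every $\eta\in L^1(\Theta)$. So for each $e\in\Fcal$, the continuous function $\ip{e}{\Psi(\cdot)}_\Fcal$ is integrable against all of $L^1$, and is thus bounded. By the uniform boundedness principle, $\Psi$ is bounded.

If $\eta_n\to\eta$ weakly, then
\[
\|\ip{\Psi}{\eta_n-\eta}\|_\Fcal^2=\iint\ip{\Psi(\theta)}{\Psi(\theta')}_\Fcal\,\dd(\eta_n-\eta)^{\otimes2}\to0,
\]
because the integrand is bounded and continuous. It remains to recall why $R'$ is continuous. Fix $\psi$ and let $Q(z)=R(\psi+z)-R(\psi)-\ip{R'(\psi)}{z}_\Fcal$, which is nonnegative and $o(\|z\|_\Fcal)$. By convexity, uniformly over $\|e\|_\Fcal=\|z\|_\Fcal$,
\[
\ip{R'(\psi+z)-R'(\psi)}{e}_\Fcal\le Q(z+e)-Q(z)\le Q(z+e)=o(\|z\|_\Fcal).
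\]
Hence $R'$, and with it $h$, is continuous.

A differentiable function whose gradient is bounded by $L$ almost everywhere is $L$-Lipschitz, so for densities the two bounds hold at every point. They extend to all probability measures by~\eqref{eq:potential}, since densities are weakly dense.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:slow}}
\begin{proof}
The sublevel sets of $g+|r|^2/2$ are compact, so Proposition~\ref{prop:energy} gives tightness. Let $t_n\to\infty$ and $s_n\in[0,1]$. By Prokhorov's theorem, along a subsequence $\eta_{t_n}\to\eta$ and $\eta_{t_n+s_n}\to\tilde\eta$ weakly. For $\varphi\in C_c^\infty(\Theta)$, Proposition~\ref{prop:energy} gives
\[
|\ip{\varphi}{\eta_{t_n+s_n}-\eta_{t_n}}|^2\le\int_{t_n}^\infty\Big|\frac{\dd}{\dd t}\ip{\varphi}{\eta_t}\Big|^2\dd t\to0.
\]
So $\eta=\tilde\eta$, and $h(\eta_{t_n+s_n})-h(\eta_{t_n})\to0$ along the subsequence, by Lemma~\ref{lem:continuity}. As the sequences were arbitrary, $\omega_t\to0$.
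\end{proof}

\section{Stationary solutions and convergence}

\subsection{Proof of Lemma~\ref{lem:gibbs}}
\begin{proof}
Let $\pi=G(\rho)$, $\tilde\pi=G(\tilde\rho)$ and $w=F_0'(\eta)-F_0'(\tilde\eta)$. Then $\log(\pi/\tilde\pi)+w$ is constant, so Pinsker's inequality gives
\[
\|\pi-\tilde\pi\|_1^2\le\KL(\pi|\tilde\pi)+\KL(\tilde\pi|\pi)=-\ip{w}{\pi-\tilde\pi}.
\]
Thus $\|\pi-\tilde\pi\|_1\le\|w\|_\infty$, which implies~\eqref{eq:lipschitz}. Since $R$ is convex, $\ip{w}{\rho-\tilde\rho}\ge0$. Adding this quantity to the right side,
\[
\|\pi-\tilde\pi\|_1^2\le\ip{w}{(\rho-\pi)-(\tilde\rho-\tilde\pi)}\le2MD.
\]
The triangle inequality now gives~\eqref{eq:stability}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tracking}}
\begin{proof}
Let $\pi_t=G(\mu_t)$. Then $\pi_t\le e^{2M}\bar\pi$, where $\bar\pi$ is the probability density proportional to $e^{-g}m$. In particular $(\pi_t)$ is tight. Let $K_t$ be the transition kernel of the force $(-\nabla U_{t+s})_{0\le s\le1}$, so that $\mu_{t+1}=\mu_tK_t$.

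Consider two processes started from $\pi_t$. The first has the frozen force $-\nabla U_t$, and keeps the law $\pi_t$ by Lemma~\ref{lem:reversal}. The second has the force $-\nabla U_{t+s}$, and has law $\pi_tK_t$ at time $s=1$. The relative entropy of the first path law with respect to the second is given by~\eqref{eq:girsanov}. By Pinsker's inequality and~\eqref{eq:potential},
\begin{equation}\label{eq:frozen}
\|\pi_tK_t-\pi_t\|_1^2\le\frac12\int_0^1\ip{|\nabla U_{t+s}-\nabla U_t|^2}{\pi_t}\dd s
\le\frac{e^{2M}}2\ip{\min\big(2L,\omega_t\|\Psi'\|\big)^2}{\bar\pi}.
\end{equation}
This tends to zero by dominated convergence. Also $\|\pi_{t+1}-\pi_t\|_1\to0$ by~\eqref{eq:lipschitz}.

Given $\epsilon>0$, choose a ball that has mass at least $1-\epsilon$ under every $\mu_t$ and every $\pi_t$. Lemma~\ref{lem:doeblin} gives, with $\kappa>0$ independent of $t$,
\[
\delta(\mu_{t+1})\le\|\mu_tK_t-\pi_tK_t\|_1+\|\pi_tK_t-\pi_{t+1}\|_1\le(1-\kappa)\,\delta(\mu_t)+2\kappa\epsilon+o(1).
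\]
Since $\delta\le2$, taking upper limits yields $\limsup_{t\to\infty}\delta(\mu_t)\le2\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stationary}}
\begin{proof}
A constant solution is tight and has $\omega_t=0$, so its defect is zero by Proposition~\ref{prop:tracking}. Conversely, if $\rho^\star=G(\rho^\star)$, then $\rho^\star$ is invariant for the force $-\nabla F'([\rho^\star]^\theta)$ by Lemma~\ref{lem:reversal}. By It\^o's formula the constant curve solves~\eqref{eq:pde}. Uniqueness is~\eqref{eq:stability} with $D=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(i) Under $\Pbb^0_{\rho_0}$, the state $X_t$ is an invertible linear image of $X_0$ plus an independent vector, so it has a density. By Girsanov's theorem, the same holds under $\Pbb^b_{\rho_0}$ with $b_t=-\nabla U_t$.

(ii) Propositions~\ref{prop:slow} and~\ref{prop:tracking} give $\delta(\rho_t)\to0$. By~\eqref{eq:stability}, $\|\rho_t-\rho_s\|_1\to0$ as $s,t\to\infty$, so $\rho_t$ converges in $L^1$ to a density $\rho^\star$. By~\eqref{eq:lipschitz} and Lemma~\ref{lem:continuity}, $G(\rho_t)\to G(\rho^\star)$, whence $\rho^\star=G(\rho^\star)$. By Theorem~\ref{thm:stationary}, $\rho^\star$ is the unique stationary solution.
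\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimum}}
\begin{proof}
Let $\eta^\star=[\rho^\star]^\theta$. By Theorem~\ref{thm:stationary}, $\log\eta^\star+\beta F'(\eta^\star)$ is constant, and $\ip{g}{\eta^\star}<\infty$ by~\ref{A4}. Take any $\eta$ with $F(\eta)<\infty$, and let $\bar\eta$ be its convolution with the uniform distribution on $[0,1/\beta]^d$. Then $\bar\eta\le\beta^d$. Since $F$ is convex and $F'(\bar\eta)$ is $L$-Lipschitz,
\begin{equation}\label{eq:smoothing}
F(\bar\eta)-F(\eta)\le\ip{F'(\bar\eta)}{\bar\eta-\eta}\le L\sqrt d/\beta.
\end{equation}
By convexity at $\eta^\star$, followed by Jensen's inequality in each of the two terms,
\begin{align*}
\beta\big(F(\eta^\star)-F(\bar\eta)\big)-\ip{g}{\eta^\star}
&\le\ip{\log\eta^\star}{\bar\eta}+\ip{\log(e^{-g}/\eta^\star)}{\eta^\star}\\
&\le\log\ip{\eta^\star}{\bar\eta}+\log\int e^{-g}\ \le\ d\log\beta+\log\int e^{-g}.
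\end{align*}
Divide by $\beta$, add~\eqref{eq:smoothing}, and take the infimum over $\eta$.
\end{proof}

\section{The case of a non-uniform gradient bound}\label{app:A3}
This appendix is not needed for the results above. Suppose that the bound in~\ref{A3} is allowed to depend on $\eta$. Lemma~\ref{lem:continuity} is unaffected, apart from its statement about $L$.

\paragraph{Quadratic loss}
If $R(\psi)=\frac12\|\psi-y\|_\Fcal^2$, then
\[
\nabla F'(\eta)(\theta)-\nabla F'(\tilde\eta)(\theta)=\Psi'(\theta)^*\ip{\Psi}{\eta-\tilde\eta}.
\]
For each $\theta$, the right side is a bounded linear function of $\eta-\tilde\eta$ on the Banach space of $L^1$ functions with zero integral. Every element of that space is a multiple of a difference of densities, so this family of linear maps is pointwise bounded. The uniform boundedness principle gives a single constant $L$.

\paragraph{General loss}
Suppose that $\Psi'$ is locally bounded, as it is when $\Psi$ is $C^1$. We show that Theorems~\ref{thm:stationary} and~\ref{thm:main} hold for all solutions whose force is bounded on each finite time interval, and that Theorem~\ref{thm:minimum} holds with another constant in place of $L$. We make no claim for the non-uniform reading outside these two cases.

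Propositions~\ref{prop:energy} and~\ref{prop:slow} use only bounds on finite time intervals, so they remain valid. By tightness and Lemma~\ref{lem:continuity}, $h(\eta_t)$ is bounded. Hence $\nabla U_t=\nabla U_0+(\Psi')^*(h(\eta_t)-h(\eta_0))$ is bounded on each ball, uniformly in $t$. It remains to replace~\eqref{eq:overlap}, \eqref{eq:frozen} and~\eqref{eq:smoothing}. Stopping the stochastic integral when $\int|a|^2$ exceeds $\alpha$, Chebyshev's inequality gives
\[
\Pbb\big(|\log Z(a)|>\lambda+\alpha/4\big)\le\Pbb\Big(\int_0^1|a|^2\dd s>\alpha\Big)+\frac{\alpha}{2\lambda^2}\qquad(\alpha,\lambda>0).
\]
So if $\int|a|^2$ is bounded in probability, or tends to zero in probability, the same is true of $\log Z(a)$.

\begin{itemize}
\item In~\eqref{eq:overlap}, the processes $a^x$ are bounded by one finite random variable, for all $x\in B$ and all the forces $(-\nabla U_{t+s})_{0\le s\le1}$. So there is $\kappa\in(0,1)$ with $\Pbb(Z_x<2\kappa)\le1/4$ for all of them, and again $\Ebb\min(Z_x,Z_y)\ge\kappa$.

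\item In~\eqref{eq:frozen}, the difference $a$ of the two forces satisfies $|a_s|\le\omega_t\|\Psi'(\theta_s)\|$. Under the frozen stationary laws, $\sup_{s\le1}|\theta_s|\le|\theta_0|+\int_0^1|r_s|\,\dd s$ is bounded in probability, uniformly in $t$. Hence $Z(a)\to1$ in probability, and
\[
\|\pi_tK_t-\pi_t\|_1\le\Ebb|Z(a)-1|=2\,\Ebb(1-Z(a))^+\to0.
\]

\item In~\eqref{eq:smoothing}, let $\eta$ minimize $F$ over all probability measures. A minimizer exists because $F$ is weakly lower semicontinuous with tight sublevel sets. Perturbing $\eta$ towards point masses shows that it is carried by the minimizers of $F'(\eta)$, which form a compact set by~\ref{A4}. For $\beta\ge1$, the measures $\eta$ and $\bar\eta$ are then carried by one fixed ball. So $h(\bar\eta)$ is bounded, and $\nabla F'(\bar\eta)$ is bounded on that ball, independently of $\beta$. This bound takes the place of $L$.
\end{itemize}

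\end{document}
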